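# The Limits of Feature Diversity in Infinitely Wide Residual Networks with Correlated Gaussian Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yu, Zhu and Hayou [1] singled out Depth-μP as the depthwise parametrization with the largest *feature diversity exponent*, $\kappa=1/2$, and left open what correlated weights can achieve. We determine the optimum for their infinitely wide resnets with one layer per block, allowing any block multiplier and any Gaussian correlation between corresponding entries of different layers.

For Lipschitz nonlinearities whose even and odd parts are nondecreasing on $[0,\infty)$, the answer at initialization depends only on parity. A stable network of depth $L$ passes through $O(1)$ well-separated representations if the nonlinearity is even, $O(L^{2/3})$ if it is odd up to a constant, and $O(L^{1/3})$ otherwise, as for ReLU. All three bounds are attained. In particular, absolute value cannot exceed $\kappa=1/2$.

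For smooth nonlinearities with a nonzero linear odd part, such as GELU, we attain $L^{1/3}$ with the multiplier and learning rate of Depth-μP. With input and output layers frozen, this network learns features and stays stable, faithful and equally diverse for any fixed number of SGD or Adam steps. After a random shift of the correlation pattern, its exponent is $\kappa=1$ in probability, the largest possible value.

## 1 Introduction

Additional layers are useful only if they do something that earlier layers have not already done. One way to measure this is to ask how far apart the features of different layers are. Consider the residual network

$$x^l=x^{l-1}+a\,\mathrm{MS}\big(\phi(W^lx^{l-1})\big),\qquad l=1,\dots,L,$$

where MS subtracts the mean over coordinates. It has feature diversity exponent $\kappa$ if layers $\epsilon L$ apart have features at distance of order $\epsilon^{1-\kappa}$.

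For independent weights, the classification in [1] gives a maximum of $\kappa=1/2$, reached only by Depth-μP, where $a\asymp L^{-1/2}$. A footnote there remarks that correlated weights can give rougher features, and defers the question. We find how much rougher they can be, and show that the gain can survive training.

Throughout, the width goes to infinity first. Each $W^l$ is initialized as in μP, and corresponding entries of the $L$ matrices are jointly Gaussian with an arbitrary common correlation matrix.

**Table 1.** Optimal orders of magnitude at initialization, over all stable multipliers and correlations, for the nonlinearities of Definition 5.1.

| Nonlinearity | Well-separated representations | Mean squared distance at lag $k$ |
|---|---|---|
| Even (absolute value) | $1$ | $k/L$ |
| Mixed (ReLU, GELU, SiLU) | $L^{1/3}$ | $\min(1,\,k^{3/2}/L)$ |
| Odd (identity, tanh) | $L^{2/3}$ | $\min(1,\,k^{3/2}/\sqrt L)$ |

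With independent weights, every nonlinearity is limited to the first row.

### 1.1 An Optimal Initialization

The mixed row is attained by one change to Depth-μP.

1. Split the layers into groups of $2m$, with $m=\lfloor L^{2/3}\rfloor$, and draw one extra Gaussian matrix $A$ for each group.
2. Set $W^l=\sqrt{1-\delta^2}\,G_l\pm\delta A$, where the $G_l$ are independent and $\delta\asymp L^{-1/6}$. Use the plus sign in the first half of the group and the minus sign in the second.

Each layer keeps its usual law, and distinct layers have correlation $O(L^{-1/3})$. Yet in every group the features travel a distance of order one in a new direction, and then return.

### 1.2 Feature Diversity During Training

The return depends on a cancellation, which training might destroy by correlating the features with the weights. We prove that it does not, for any fixed number of steps with frozen input and output layers. The theorem covers smooth nonlinearities with a nonzero linear odd part, including GELU, SiLU and softplus. It also covers the $L^{2/3}$ construction for linear networks.

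### 1.3 Impossibility Results

No multiplier and no correlation matrix improves on Table 1. For mixed nonlinearities, only the Depth-μP multiplier $a\asymp L^{-1/2}$ can reach $L^{1/3}$. For even ones, correlations give no improvement in order.

The ranking in Table 1 is the reverse of that in [1], where even nonlinearities are preferred because they decorrelate the gradients of independent layers. The same symmetry prevents one layer from undoing the work of another.

## 2 Related Works

### 2.1 Width and Depth Scaling

We use the width scaling μP [2] and the operator form of Tensor Programs [3]. The multiplier $L^{-1/2}$ was studied at initialization in [4] and during training in [1, 5]. Dey et al. [6] and Chizat [7] study scalings that keep the individual blocks out of the linearized regime. These works take the layers to be independent.

### 2.2 Correlated Weights

Marion et al. [8] proposed fractional Gaussian weights and tested them numerically. Benning, Nourdin and Peccati [9] proved depth limits at initialization and fixed width for stationary long-range correlations. Their limits have Hurst index above $1/2$, so they are smoother than Brownian motion. Zhou and Bordelon [10] use correlations within a layer to retain Brownian diversity along with feature learning inside each block. Wang et al. [11] classify scalings for looped weights. To our knowledge, the optimum of feature diversity over depthwise correlations had not been determined.

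Several of our ingredients are classical. Mehler's formula, the role of Hermite rank and the Gaussian Poincaré inequality can be found in [12]. Our bound for odd nonlinearities uses the first two levels of a discrete signature. Signatures were linked to wide resnets in [13], and the second level also causes the Hurst threshold $1/4$ in [14]. Mirrored weights within a layer appear in [15].

## 3 Warm-Up: An Intuitive Explanation with ReLU Networks

This section is heuristic and is not used in the proofs. Write $\mathrm{ReLU}(y)=y/2+|y|/2$, take $a=L^{-1/2}$, and follow one group.

**The linear part moves the features.** Over the first $m$ layers, the shared matrix contributes a displacement of order $a\delta m$. The next $m$ layers reverse it.

**The even part leaves a residue.** After averaging over $G_l$, the term $|W^lx|$ depends on $A$ through $\delta^2(Ax)^2$, which ignores the sign of $\delta$. Each group therefore leaves a residue of order $a\delta^2m$.

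**Balancing the two.** The residues of the $L/2m$ groups are independent, so stability requires $\delta^4m\lesssim1$. A displacement of order one requires $a\delta m\gtrsim1$. The shortest groups that meet both conditions have $m\asymp L^{2/3}$, and there are about $L^{1/3}$ of them.

## 4 Preliminaries

### 4.1 Our Setup

The network is

$$x^0=U\xi,\qquad h^l=W^lx^{l-1},\qquad x^l=x^{l-1}+a\,\mathrm{MS}(\phi(h^l)),\qquad f=V^\top x^L .$$

The width is $n$ and the input dimension is fixed. The entries of $U$ and $nV$ are independent standard Gaussians and are frozen, as in the linear analysis of [1].

Independently of these, the vectors $(W^1_{ij},\dots,W^L_{ij})$ are initialized i.i.d. from $\mathcal N(0,R/n)$. Here $R$ is positive semidefinite with unit diagonal. Both $a>0$ and $R$ may depend arbitrarily on $L$.

Each matrix is trained separately, by the entrywise update

$$W^l\leftarrow W^l-\frac{\eta}{naL}\,Q_t\Big(\frac na\nabla_0,\dots,\frac na\nabla_t\Big),$$

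where $\nabla_t$ is its gradient at step $t$. For $a=L^{-1/2}$ this is the Depth-μP update.

A *training routine* consists of $\eta$, finite batches, losses with pseudo-Lipschitz derivatives, and smooth functions $Q_t$ with polynomially bounded derivatives. None of these depends on $n$ or $L$. This includes SGD, momentum, and Adam with a positive constant under the square root.

### 4.2 The Width Limit

As $n\to\infty$, each vector is represented by a random variable, called its *ket*. We use the same symbol for both, with $V$ standing for the ket of $nV$. We write $\langle x,y\rangle=\mathbb E\,xy$, $\|x\|^2=\langle x,x\rangle$ and $\mathrm{MS}\,x=x-\mathbb Ex$.

Independent matrices $G_i$ with i.i.d. $\mathcal N(0,1/n)$ entries act on kets as $S_i+T_i^*$, and their transposes act as $T_i+S_i^*$. The $S_i$ and $T_i$ are linear isometries from $L^2(\Omega)$ into one Gaussian subspace of $L^2(\Omega)$. Their ranges are independent of each other and of $U,V$. We call their elements *$S_i$-variables* and *$T_i$-variables*. In the terminology of [1, 3], $S_iy$ is the hat-ket and, by Stein's lemma, $T_i^*y$ is the dot-ket.

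We use the Master Theorem of [3] in the following form. Take a fixed program built from such matrices, their transposes, coordinate averages and pseudo-Lipschitz nonlinear outer products. Then its scalars and normalized inner products converge almost surely to the values computed from the kets. This applies at each fixed $L$ to every computation below, so we work with kets from now on.

Write $R_{lk}=v_l\cdot v_k$ for unit vectors $v_l$, and $W^l=\sum_iv_{li}G_i$. The operators $S^l=\sum_iv_{li}S_i$ and $T^l=\sum_iv_{li}T_i$ are isometries, and $S^{l*}S^k=R_{lk}I$. The first forward pass contains no $T$-variables, so

$$x_0^l=x_0^{l-1}+a\,\mathrm{MS}\,\phi(S^lx_0^{l-1}).\tag{1}$$

Suppose that $g_l$ is a function of the range of $S^l$, with no Wiener chaos of order below $d$. Expanding in chaoses gives

$$|\langle g_l,g_k\rangle|\le|R_{lk}|^d\,\|g_l\|\,\|g_k\|.\tag{2}$$

One may take $d=1$ for centered functions and $d=2$ for centered even functions.

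### 4.3 Correlated Groups

Fix $m\ge1$, $\delta\in(0,1]$ and an *offset* $o\in\{0,\dots,2m-1\}$. The first $o$ layers form a *plain group*. They are followed by as many *full groups* of $2m$ layers as fit, and the remaining layers form another plain group.

Let $\delta_l$ be $\delta$ in the first half of a full group, $-\delta$ in its second half, and $0$ in a plain group. For $l$ in group $j$, set

$$W^l=\rho_lG_l+\delta_lA_j,\qquad \rho_l=(1-\delta_l^2)^{1/2},$$

with all $G_l,A_j$ independent. We write $S_A,T_A$ for the operators of the current group's shared matrix, and put $\tau=m/L$. We use two scalings:

- **(M)** $a=L^{-1/2}$, $\ \delta=\frac12m^{-1/4}$, $\ m\le L^{2/3}$.
- **(O)** $a=(Lm)^{-1/4}$, $\ \delta=1$, $\ m\le L^{1/3}$.

In both, $a\delta m\le1$ and $\tau\to0$. Under (M), we also have $a\sqrt m=\sqrt\tau$ and $a\delta^2m\le\sqrt\tau$. Hence, under (M), (2) gives for sums within one group

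$$\Big\|a\sum_l g_l\Big\|\lesssim\sqrt\tau\max_l\|g_l\|\quad(d=2),\qquad \Big\|a\sum_l\delta_lg_l\Big\|\lesssim\sqrt\tau\max_l\|g_l\|\quad(d=1).\tag{3}$$

## 5 Classification of Attainable Feature Diversity

**Definition 5.1 (Admissible nonlinearity).** A nonconstant Lipschitz function $\phi$ is *admissible* if its even and odd parts are nondecreasing on $[0,\infty)$. It is *even* if its odd part vanishes, *odd* if its even part is constant, and *mixed* otherwise.

**Definition 5.2 (Stability).** The pair $(a,R)$ is *$M$-stable at initialization* if $\max_l\|x_0^l\|\le M$ for a unit input.

**Definition 5.3 (Feature diversity).** Let $N(s)$ be the largest number of layers whose features are pairwise at distance at least $s$, and let

$$\mathcal D(k)=\frac1L\sum_{l=0}^{L-k}\|x^{l+k}-x^l\|^2 .$$

Following [1], the exponent $\kappa$ is the largest value with $\|x_t^{\lfloor(\lambda+\epsilon)L\rfloor}-x_t^{\lfloor\lambda L\rfloor}\|=\Omega(\epsilon^{1-\kappa})$ for all $t$ and $\lambda\in[0,1)$, as $L\to\infty$ and then $\epsilon\to0$. For random quantities, $\Omega$ is meant in probability.

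A stable network has $\kappa\le1$, because its features are bounded.

### 5.1 Main Results

For even, mixed and odd $\phi$ respectively, let $\theta=0,\frac13,\frac23$, and let $E(k)$ be the entry in the last column of Table 1.

**Theorem 5.4 (Optimal diversity at initialization).** *Let $\phi$ be admissible, and consider a unit input at initialization.*

1. *Every $M$-stable pair $(a,R)$ satisfies*
$$N(s)\le C_{\phi,M,s}L^\theta,\qquad \mathcal D(k)\le C_{\phi,M}E(k)\quad(1\le k\le L/2).$$
*If $\phi$ is mixed, then also $a\le C_{\phi,M}L^{-1/2}$ and $N(s)\le1+C_{\phi,M,s}(aL)^{2/3}$. If $\phi$ is even, every sequence of $M$-stable pairs has $\kappa\le1/2$.*

2. *There are $M,s,c>0$, depending only on $\phi$, such that the following holds for all large $L$. Some $M$-stable pair has $N(s)\ge cL^\theta$. For each $1\le k\le L/2$, some $M$-stable pair has $\mathcal D(k)\ge cE(k)$.*

The next result shows that the extremal networks can be trained.

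**Theorem 5.5 (Diversity during training).** *Consider either of the following cases.*

- *$\phi(y)=by+\psi(y)$, where $b\neq0$ and $\psi$ is smooth and even, with bounded derivatives of every positive order. Use (M) with $m=\lfloor L^{2/3}\rfloor$.*
- *$\phi$ is the identity. Use (O) with $m=\lfloor L^{1/3}\rfloor$.*

*Fix a training routine, a step $t$ and a nonzero input. There are $c,C>0$ with the following properties.*

1. ***Stability and faithfulness.** For all large $L$ and every offset, $c\le\|x_t^l\|,\|h_t^l\|\le C$ for all $l$, and $|f_t|\le C$.*
2. ***Diversity.** For all large $L$ and every offset, $N(c)\ge cL/m$ at step $t$. This is of order $L^{1/3}$ in the first case and $L^{2/3}$ in the second.*
3. ***Exponent one.** If the offset is uniformly random, then for $0\le\lambda<\lambda'<1$ and $u\in(0,1)$,*
$$\limsup_{L\to\infty}\ \mathbb P\Big(\|x_t^{\lfloor\lambda'L\rfloor}-x_t^{\lfloor\lambda L\rfloor}\|\le cu\Big)\le u .$$
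*Hence $\kappa=1$.*

*The network is also nontrivial and learns features. There are a one-step SGD routine, an input and $c'>0$ such that, uniformly in the offset,*

$$\liminf_L\,(f_1-f_0)\ge c',\qquad \liminf_L\,\|h_1^{\lfloor\lambda L\rfloor}-h_0^{\lfloor\lambda L\rfloor}\|\ge c'\lambda\quad(0<\lambda\le1).$$

The random offset keeps a prescribed layer away from the group boundaries, where the features return. It does not change the law of any single $W^l$.

We prove Theorem 5.4 in Section 6 and Theorem 5.5 in the appendices.

## 6 Feature Diversity and the Parity of the Nonlinearity

In this section $t=0$ and $\|x^0\|=1$. By (1), the increments are centered and independent of $x^0$. Thus $\langle x^0,x^l\rangle=1$, and $M$-stability gives $\sigma_l:=\|x^{l-1}\|\in[1,M]$.

Let $Z$ be a standard Gaussian. Let $c_d(\sigma)$ be the coefficients of $\phi(\sigma Z)$ in the orthonormal Hermite basis, and let $\psi$ be the even part of $\phi$. Then

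$$c_1(\sigma)=\mathbb E\,Z\phi(\sigma Z),\qquad c_2(\sigma)=\tfrac{\sigma}{\sqrt2}\,\mathbb E\,Z\psi'(\sigma Z).$$

Both are continuous. By admissibility, $c_1$ is positive unless $\phi$ is even, and $c_2$ is positive unless $\phi$ is odd. When positive, they are bounded below on $[1,M]$.

Put $b_l=c_1(\sigma_l)/\sigma_l$. Projecting (1) on the first chaos gives

$$S_i^*(x^l-x^{l-1})=a\,b_lv_{li}\,x^{l-1}.\tag{4}$$

### 6.1 Stability Limits the Correlations

The $h^l$ are jointly Gaussian, with correlations

$$\tilde R_{lk}=R_{lk}\langle x^{l-1},x^{k-1}\rangle/(\sigma_l\sigma_k).$$

For an interval $I$ of layers, let $x_I$ be the sum of their increments. Mehler's formula gives

$$\|x_I\|^2=a^2\sum_{d\ge1}\sum_{l,k\in I}c_d(\sigma_l)c_d(\sigma_k)\tilde R_{lk}^{\,d},\tag{5}$$

and the contribution of each $d$ is nonnegative. We bound the quantity $\mathcal F=a^2\|\tilde R\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

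**Even and mixed nonlinearities.** Keep only $d=2$ in (5), with $I$ the whole network. Since $\tilde R_{ll}=1$, we obtain

$$a^2L\le a^2\|\tilde R\|_F^2\lesssim1,\qquad\text{so}\qquad \mathcal F\lesssim a\lesssim L^{-1/2}.\tag{6}$$

**Odd nonlinearities.** Let $p_l=ab_lv_l$. By (4),

$$\langle S_ix^0,x^L\rangle=\sum_lp_{li},\qquad \langle S_iS_{i'}x^0,x^L\rangle=\sum_{l>k}p_{li}p_{ki'} .$$

Both $(S_ix^0)_i$ and $(S_iS_{i'}x^0)_{i,i'}$ are orthonormal families. Therefore $\sum_lp_l$ and $\sum_{l>k}p_l\otimes p_k$ have Euclidean norm at most $M$.

Expanding $(\sum_lp_l)^{\otimes2}$ shows that $\sum_lp_l\otimes p_l$ has norm at most $M^2+2M$. Its squared norm is $a^4\sum_{l,k}b_l^2b_k^2R_{lk}^2$. Since $|\tilde R_{lk}|\le|R_{lk}|$,

$$\mathcal F\lesssim1.\tag{7}$$

### 6.2 Diversity Requires Correlations

By (5) and Cauchy–Schwarz in $d$,

$$\|x_I\|^2\lesssim a^2\sum_{l,k\in I}|\tilde R_{lk}|.\tag{8}$$

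A pair of layers lies in at most $k$ intervals of length $k$. Hence

$$\mathcal D(k)\lesssim\frac{a^2k}L\sum_{|i-j|<k}|\tilde R_{ij}|\lesssim\mathcal F\,k^{3/2}L^{-1/2}.$$

Also $\mathcal D(k)\le4M^2$.

Next, $N+1$ layers at pairwise distance at least $s$ delimit disjoint intervals $I_1,\dots,I_N$ with $\|x_{I_j}\|\ge s$. By (8) and Cauchy–Schwarz,

$$s^4|I_j|^{-2}\lesssim a^4\sum_{l,k\in I_j}\tilde R_{lk}^2 .$$

Convexity gives $\sum_j|I_j|^{-2}\ge N^3/L^2$. Summing over $j$ yields

$$N\lesssim s^{-4/3}(\mathcal FL)^{2/3}.$$

With (6) and (7), this proves Theorem 5.4(1) for mixed and odd $\phi$.

For even $\phi$ we have $c_1=0$, so (8) holds with $\tilde R_{lk}^2$ in place of $|\tilde R_{lk}|$. Then (6) gives $Ns^2\lesssim1$ and $\mathcal D(k)\lesssim k/L$. Two applications of Fatou's lemma show that, for almost every $\lambda$,

$$\liminf_{\epsilon\to0}\,\liminf_{L\to\infty}\ \epsilon^{-1}\|x^{\lfloor(\lambda+\epsilon)L\rfloor}-x^{\lfloor\lambda L\rfloor}\|^2<\infty .$$

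Hence $\kappa\le1/2$. ∎

### 6.3 The Bounds Are Attained

For even $\phi$, take $R=I$ and $a=L^{-1/2}$. The increments are orthogonal, and $\|x^l\|^2\le(1+C/L)\|x^{l-1}\|^2$. Each increment therefore has squared norm of order $1/L$, which proves the claim.

Use (M) for mixed $\phi$ and (O) for odd $\phi$, with offset zero.

**Stability.** Number the layers of a full group $1,\dots,2m$. Call its input $x^{\rm in}$ and its output $x^{\rm out}$, and let $K$ be its largest feature norm. We can write

$$x^l=x^{l-1}+a\delta_lF(x^{l-1})+n^l .$$

Under (O), take $F(x)=\mathrm{MS}\,\phi(S_Ax)$ and $n^l=0$.

Under (M), take $F(x)=c_1(\|x\|)S_Ax/\|x\|$. Then $n^l=a(\rho_lb_lS_lx^{l-1}+g_l)$, where $g_l$ has chaos order at least two and norm $O(K)$. By orthogonality and (3), the partial sums of $n^l$ are $O(\sqrt\tau K)$.

In both cases $F$ is Lipschitz on $L^2$ with $F(0)=0$. Let $y^l$ solve the same recursion without $n^l$. Since $a\delta m\le1$, Gronwall's lemma gives $\|y^l\|\lesssim\|x^{\rm in}\|$ and $\|x^l-y^l\|\lesssim\sqrt\tau K$. In particular, $K\lesssim\|x^{\rm in}\|$ for large $L$.

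The differences $e_i=y^{m+i}-y^{m-i}$ satisfy $e_0=0$ and

$$e_{i+1}=e_i-a\delta\big(F(y^{m+i})-F(y^{m-i-1})\big).$$

Thus $\|e_{i+1}\|\le(1+Ca\delta)\|e_i\|+Ca^2\delta^2\|x^{\rm in}\|$, and

$$\|e_m\|\lesssim ma^2\delta^2\|x^{\rm in}\|\le\sqrt\tau\,\|x^{\rm in}\|.$$

The increment $x^{\rm out}-x^{\rm in}$ is a centered function of this group's $S$-variables, so it is orthogonal to $x^{\rm in}$. Therefore $\|x^{\rm out}\|^2\le(1+C\tau)\|x^{\rm in}\|^2$.

There are at most $1/\tau$ full groups. Each of the fewer than $2m$ plain layers multiplies the squared norm by at most $1+Ca^2$, and $ma^2\le1$. This proves stability.

**Diversity.** Let $l$ be the $i$-th layer of a full group, with $i\le m$, and let $l'\le l-i$. By (4), $\langle S_Ax^0,x^l-x^{l'}\rangle\gtrsim a\delta i$. Hence

$$\|x^l-x^{l'}\|\gtrsim a\delta i .$$

For the largest allowed value $m=m_{\max}$ we have $a\delta m\asymp1$. The midpoints of the groups then give $N(s)\gtrsim L/m\asymp L^\theta$.

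For a given lag $k$, take $m=\min(k,m_{\max})$. A constant fraction of the layers $l\ge k$ have $m/2\le i\le m$. Taking $l'=l-k$ gives $\mathcal D(k)\gtrsim(a\delta m)^2\asymp E(k)$. ∎

## 7 What Remains Open?

Theorem 5.4 covers ReLU and tanh, but our training proof needs smoothness and a linear odd part. The upper bounds concern initialization. That suffices for $\kappa$, whose definition includes $t=0$, but it does not bound $N(s)$ later in training.

We make no claim about finite width, final loss or hyperparameter transfer. The construction does offer a way to test whether feature diversity improves performance, since it raises diversity while keeping the multiplier, the learning rate and the law of every layer fixed.

## Appendix A. Notations and Tools

Constants may depend on $\phi$, the routine, the step, the input and the norm exponents. They do not depend on $L$, the offset or the group. We take $L$ large enough to absorb terms that carry a factor $\sqrt\tau$.

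### A.1 The Trained Network

At step $t$, layer $l$ acts as $S^l+T^{l*}+\Delta^l$, where $\Delta^l$ is the accumulated update. We decompose $h^l=\hat h^l+r^l$, with

$$\hat h^l=S^lx^{l-1},\qquad r^l=\delta_lw^l+s^l,$$

$$w^l=T_A^*x^{l-1},\qquad s^l=(\rho_lT_l^*+\Delta^l)x^{l-1}.$$

In plain groups we put $w^l=0$.

The centered, normalized gradients of $f$ satisfy $z^L=V$ and

$$u^l=\phi'(h^l)z^l,\qquad z^{l-1}=z^l+a\,\mathrm{MS}\,(T^l+S^{l*}+\Delta^{l*})u^l .$$

Let $\chi_{t,\xi}$ be the loss derivatives, and let a tilde on a ket denote an independent copy. Then

$$\Delta_t^ly=-\frac\eta{aL}\sum_{t'<t}\tilde{\mathbb E}\big[Q_{t'}(\gamma_0,\dots,\gamma_{t'})\,\tilde y\big],\qquad \gamma_t=\sum_\xi\chi_{t,\xi}\,u_t^l(\xi)\,\tilde x_t^{l-1}(\xi).\tag{9}$$

### A.2 Norms on Kets

The operators $S_i^*,T_i^*$ do not preserve higher moments, so we use norms that also track derivatives.

Let $\mathcal K_0$ consist of the smooth functions of $U,V$ with polynomially bounded derivatives. Let $\mathcal K_{k+1}$ consist of such functions of $U,V$ and finitely many $S_iy,T_iy$ with $y\in\mathcal K_k$. All kets below lie in $\bigcup_k\mathcal K_k$.

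If the $S_i$-arguments of $y=F(\dots)$ are $S_iy_1,\dots,S_iy_d$, put

$$D_iy=\sum_{\nu=1}^d(\partial_\nu F)\otimes y_\nu .$$

This is a random element of the preceding space $\mathcal K_k$: the coefficients are random and the $y_\nu$ are fixed vectors. It is the Malliavin derivative along the range of $S_i$, so it does not depend on the representation of $y$. Define $\bar D_i$ in the same way for $T_i$. Stein's lemma reads $S_i^*y=\mathbb ED_iy$ and $T_i^*y=\mathbb E\bar D_iy$.

Fix $p,q\ge2$. For $r\ge2$, define by recursion on $k$

$$\|y\|_{[r]}=\|y\|_{L^r}+\Big(\sum_i\big\|\,\|D_iy\|_{[p]}\big\|_{L^r}^2+\sum_i\big\|\,\|\bar D_iy\|_{[q]}\big\|_{L^r}^2\Big)^{1/2}.$$

The index $i$ runs over all the matrices $G_l,A_j$. These norms are finite and nondecreasing in $p,q,r$. They have four properties.

- **(N1)** $\|yz\|_{[r]}\le\|y\|_{[2r]}\|z\|_{[2r]}$. If $F$ has bounded gradient, then $\|F(y_1,\dots,y_d)\|_{[r]}\lesssim1+\sum_\nu\|y_\nu\|_{[r]}$.
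- **(N2)** $\|\sum_iS_iy_i\|_{[r]}^2\lesssim\sum_i\|y_i\|_{[p]}^2$ and $\|\sum_iT_iy_i\|_{[r]}^2\lesssim\sum_i\|y_i\|_{[q]}^2$.
- **(N3)** $\sum_i\|S_i^*y\|_{[p]}^2+\sum_i\|T_i^*y\|_{[q]}^2\le\|y\|_{[2]}^2$.
- **(N4)** If each $\nu_j$ is a centered function of the variables of group $j$, then $\|\sum_j\nu_j\|_{[r]}^2\lesssim\sum_j\|\nu_j\|_{[r]}^2$.

Property (N1) follows from the chain rule and Hölder's inequality, (N2) from Gaussian moments, and (N3) from Stein's lemma. For (N4), use the Marcinkiewicz–Zygmund inequality and the fact that the derivatives involve disjoint indices.

### A.3 Propagation Within a Group

For a sequence indexed by the layers of a group, define the partial-sum norm and the total variation by

$$\mathrm{PS}_l(F)=\max_{k\le l}\Big\|\sum_{i\le k}F^i\Big\|,\qquad \mathrm{TV}(y)=\|y^{\rm first}\|+\sum_l\|y^{l+1}-y^l\|.$$

We drop the index of PS when it covers the whole group. Summation by parts gives $\mathrm{PS}(Fy)\lesssim\mathrm{PS}(F)\,\mathrm{TV}(y)$ for any bounded bilinear product.

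Let $k(l)$ be the distance from $l$ to the nearer endpoint of its full group. Put $k(l)=0$ in a plain group.

**Lemma A.1.** *Let $B$ be a linear operator with $m\|B\|\lesssim1$. Put $B_l=(\delta_l/\delta)B$ and $P_l=(1+B_l)\cdots(1+B_1)$. The solution of $y^l=(1+B_l)y^{l-1}+F^l$ is $y^l=P_ly^{\rm in}+\mathcal P_l[F]$, where $\mathcal P_l$ is linear and*

$$\|\mathcal P_l[F]\|\lesssim\mathrm{PS}_l(F),\qquad \mathrm{TV}(P_\bullet y)\lesssim\|y\|,\qquad P_l=(1+B)^{k(l)}+O(m\|B\|^2).$$

*Proof.* All the products are bounded, and consecutive ones differ by $O(\|B\|)$. This gives the second claim, and the first follows by summation by parts. For the third, pair each factor $1-B$ with a factor $1+B$. ∎

Since $a\delta m\le1$, we also have the following form of Gronwall's lemma within a group:

$$\zeta_l\lesssim H+a\delta\sum_{k<l}\zeta_k\ \text{ for all }l\quad\Longrightarrow\quad\zeta_l\lesssim H.\tag{10}$$

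### A.4 Propagation Across Groups

**Lemma A.2.** *Let $y_j=y_{j-1}+\nu_j+e_j$ in a normed space. Let $\pi_j$ be seminorms with $\sum_j\pi_j(y)^2\le\|y\|^2$ and $\pi_i(\nu_j)=0$ for all $i,j$. Let $\beta\ge0$ and $\tau_j,\omega_j>0$, with $\sum\tau_j$, $\sum\omega_j^2$ and $\beta+\|y_0\|$ all at most $C_0$. Put*

$$K_j=\beta+\|y_{j-1}\|,\qquad \mu_j=\pi_j(y_{j-1})+\omega_jK_j .$$

*Suppose that, for every $j$ and every interval $J$,*

$$\Big\|\sum_{j\in J}\nu_j\Big\|^2\le C_0\sum_{j\in J}\tau_jK_j^2,\qquad \|e_j\|\le C_0\sqrt{\tau_j}\,\mu_j(1+\mu_j).$$

*If $\tau_*=\max_j\tau_j$ is small enough in terms of $C_0$, then*

$$\max_j\|y_j\|+\Big(\sum_j\mu_j^2\Big)^{1/2}\lesssim\beta+\|y_0\|.$$

*Proof.* Consider a run of consecutive indices of duration $\sum\tau_j\le t_0$, starting from $y_*$. Put $K=\beta+\|y_*\|$. We show by induction that, along the run,

$$\Big\|\sum\nu_j\Big\|\le K/4,\qquad \sum\|e_j\|\le K/4.\tag{11}$$

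Suppose that (11) holds before index $J$. Then $K_j\le2K$ for $j\le J$. The seminorms vanish on the $\nu_j$, so Minkowski's inequality gives

$$\Big(\sum_{j\le J}\pi_j(y_{j-1})^2\Big)^{1/2}\le\|y_*\|+\sum_{j<J}\|e_j\|.\tag{12}$$

Hence $\sum_{j\le J}\mu_j^2\lesssim K^2$. The two quantities in (11), taken up to $J$, are then $O(\sqrt{t_0}K)$ and $O(\sqrt{t_0}K+\sqrt{\tau_*}K^2)$.

This closes the induction for a small constant $t_0$ and small $\tau_*$. A bounded number of runs covers all indices, and $K$ at most doubles over each. ∎

## Appendix B. Proof of Theorem 5.5

Sections B.1–B.6 treat scaling (M), where $1/(aL)=a$. We argue by induction on $t$, with the hypothesis

$$\|\Delta^ly\|_{[r]}+\|\Delta^{l*}y\|_{[r]}\lesssim\frac{\varepsilon}{aL}\|y\|\qquad\text{for all }p,q,r.\tag{H}$$

Here $\varepsilon=1$, except in B.6, where we track a small learning rate. At $t=0$, (H) holds because $\Delta^l=0$.

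Assuming (H), Sections B.1–B.3 bound $x^l,h^l,z^l,u^l$ in every norm. This bounds $f_t=\langle V,x^L\rangle$ and the loss derivatives. By (9), the chain rule and Hölder's inequality, (H) then holds at the next step.

We will repeatedly use the sums within a group

$$\Gamma^l=a\sum_{k\le l}\delta_k\psi'(\hat h^k).$$

They satisfy, for every $r\ge2$,

$$\|\Gamma^l\|_{L^r}\le C\sqrt{r\tau},\tag{13}$$

with $C$ depending only on $\psi$.

To prove (13), condition on the $S_A$-variables. The summands become independent and are bounded by $Ca\delta$, so Hoeffding's inequality controls their fluctuation. For the conditional mean, note that $y\mapsto\mathbb E\,\psi'(\rho_k\|x^{k-1}\|Z+y)$ is odd. It is also $C/\|x^{k-1}\|$-Lipschitz, because $\psi'$ is bounded and $\rho_k\ge1/2$. The conditional mean is therefore at most $Ca\delta^2\sum_k|Z_k|$ in absolute value, for standard Gaussians $Z_k$. Terms with $x^{k-1}=0$ vanish. Since $a\delta^2m\le\sqrt\tau$, this gives (13).

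### B.1 Forward Pass: Dependence on the Transposes

Take $p=q\ge4$, and use the weaker norm

$$|y|=\|y\|+\Big(\sum_i\|T_i^*y\|_{[p]}^2\Big)^{1/2}.$$

Let $\pi_j(y)^2$ be the part of the sum that comes from group $j$. Since $T_i^*S_A=0$, (N3) shows that

$$B=ab\delta\,\mathrm{MS}\,(S_A+T_A^*)$$

has operator norm $O(a\delta)$ for $|\cdot|$.

Let $\bar x,\bar h$ be a bounded untrained forward pass, possibly on the zero input. Then $T_i^*\bar x^l=0$. Put $y^l=x^l-\bar x^l$ and $\beta=\varepsilon\max_l\|\bar x^l\|$. In group $j$, let

$$K=\beta+\max_l|y^l|,\qquad \mu=\pi_j(y^{\rm in})+\sqrt\tau K,$$

where the maximum includes both endpoints.

**The correction $r^l$.** The chain rule gives $\bar D_i(x^l-x^{l-1})=a\phi'(h^l)\bar D_ir^l$. Therefore

$$\Big(\sum_i\|T_i^*(x^l-x^{l-1})\|_{[p]}^2\Big)^{1/2}\lesssim a\|r^l\|_{[p]}.\tag{14}$$

Let $\zeta_l=a\sum_{k\le l}\|r^k\|_{[p]}$. By (14), (H) and Minkowski's inequality, both the total variation of $w$ up to $l$ and $(\sum_{k\le l}\|s^k\|_{[p]}^2)^{1/2}$ are $O(\mu+\zeta_{l-1})$. Since $r^k=\delta_kw^k+s^k$,

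$$\zeta_l\lesssim\sqrt\tau(\mu+\zeta_l)+a\delta\sum_{k\le l}(\mu+\zeta_{k-1}).$$

By (10), $\zeta_l\lesssim\mu$. Thus, in the norm $[p]$,

$$\mathrm{TV}(w)+\Big(\sum_l\|s^l\|_{[p]}^2\Big)^{1/2}\lesssim\mu,\qquad a\delta\sum_l\|r^l\|_{[p]}\lesssim\sqrt\tau\mu.\tag{15}$$

**One group.** We have $y^l=(1+B_l)y^{l-1}+n^l+d^l$, where

$$n^l=a\,\mathrm{MS}\big[b\rho_lS_ly^{l-1}+\psi(\hat h^l)-\psi(\bar h^l)\big],$$

$$d^l=a\,\mathrm{MS}\big[bs^l+\psi(h^l)-\psi(\hat h^l)\big].$$

The $n^l$ depend only on the group's $S$-variables. Orthogonality and (3) give $\mathrm{PS}(n)\lesssim\sqrt\tau K$.

The chain rule and (15) give $\sum_l|d^l|\lesssim\mu$. By Lemma A.1, it follows that $K\lesssim\beta+|y^{\rm in}|$.

For a sharper bound on $d$, write

$$\psi(h^l)-\psi(\hat h^l)=\delta_l\psi'(\hat h^l)w^l+\mathcal R^l.\tag{16}$$

Pointwise, $\mathcal R^l$ is bounded by a constant times $|s^l|+\delta^2(w^l)^2$. Moreover,

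$$\bar D_i\mathcal R^l=\psi'(h^l)\bar D_is^l+\delta_l\big(\psi'(h^l)-\psi'(\hat h^l)\big)\bar D_iw^l .$$

Its weak norm is therefore $O\big((1+\mu)\|s^l\|_{[p]}+\delta^2\mu^2\big)$.

For the first term of (16), sum by parts. Use (13), (15), and the bound $|\Gamma^lw|\le\|\Gamma^l\|_{L^4}\|w\|_{[p]}$, which holds because $\Gamma^l$ contains no $T$-variables. Together, these estimates give

$$\mathrm{PS}(d)\lesssim\sqrt\tau\,\mu(1+\mu).$$

**All groups.** By Lemma A.1, $y^{\rm out}=y^{\rm in}+\nu_j+e_j$, where $\nu_j=\mathcal P_{\rm out}[n]$ and

$$|\nu_j|\lesssim\sqrt\tau K,\qquad |e_j|\lesssim\tau K+\mathrm{PS}(d)\lesssim\sqrt\tau\mu(1+\mu).$$

The ket $\nu_j$ is a centered function of the group's $S$-variables, because $B$ preserves that class. The $\nu_j$ are thus orthogonal and are annihilated by every $\pi_i$. Lemma A.2, with $\tau_j=\tau$ and $\omega_j=\sqrt\tau$, gives

$$\max_l|y^l|+\Big(\sum_j\mu_j^2\Big)^{1/2}\lesssim\beta+\|y^0\|.\tag{17}$$

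In B.2–B.5 we take $\bar x=0$ and set $\omega_j=\mu_j+\sqrt\tau$. We compute $\mu_j$ with an exponent larger than all those being used. Then $\sum_j\omega_j^2\lesssim1$, and (15) holds with $\omega=\omega_j$ in place of $\mu$ in all the norms we need.

### B.2 Forward Pass: The Full Norm

Keep $p=q$. By (N2) and (N3), $B$ has operator norm $O(a\delta)$ for $[p]$. Now let $K=1+\max_l\|x^l\|_{[p]}$ over the group. Then $\|\hat h^l\|_{[r]}\lesssim K$.

The nonzero derivatives of $\Gamma^l$ are

$$D_k\Gamma^l=a\delta_k\rho_k\psi''(\hat h^k)\otimes x^{k-1}\quad(k\le l),\qquad D_A\Gamma^l=a\sum_{k\le l}\delta_k^2\psi''(\hat h^k)\otimes x^{k-1}.$$

With (13), this gives

$$\|\Gamma^l\|_{[r]}\lesssim\sqrt\tau K.\tag{18}$$

Taylor's formula gives $\mathcal R^l=s^lF_1+\delta_l^2(w^l)^2F_2$, where $F_1,F_2$ are functions of $(\hat h^l,\delta_lw^l,s^l)$ with bounded gradients. By (N1), (15), (18) and summation by parts, $\mathrm{PS}(d)\lesssim\sqrt\tau\omega K$ in $[p]$.

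We bound the partial sums of $n$ in three parts.

- **The $L^p$ norm.** Given the $S_A$-variables, the terms are independent. By (17), their $L^p$ norms are $O(a)$. Since $\psi$ is even, their conditional means have $L^p$ norm $O(a\delta^2)$. The total is $O(\sqrt\tau)$.
- **The derivatives $D_k$.** These equal $a\rho_k\phi'(\hat h^k)\otimes x^{k-1}$ and contribute $O(\sqrt\tau K)$.
- **The derivative $D_A$.** This equals $a\sum_{k\le l}\delta_k\psi'(\hat h^k)\otimes x^{k-1}$. Substitute $x^{k-1}=P_{k-1}x^{\rm in}+\mathcal P_{k-1}[n+d]$. Sum the first part by parts using (13), and bound the second termwise.

We obtain

$$\mathrm{PS}_l(n)\lesssim\sqrt\tau K+a\delta\sum_{k<l}\mathrm{PS}_k(n),$$

so $\mathrm{PS}(n)\lesssim\sqrt\tau K$ by (10).

Lemma A.1 now gives $K\lesssim1+\|x^{\rm in}\|_{[p]}$, $\|\nu_j\|_{[p]}\lesssim\sqrt\tau K$ and $\|e_j\|_{[p]}\lesssim\sqrt\tau\omega_jK$. Apply (N4) and Lemma A.2, with $\beta=1$ and $\pi_j=0$. Since $p$ is arbitrary, $x^l$ and $h^l$ are bounded in every norm. Moreover,

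$$x^l=P_lx^{\rm in}+O(\sqrt\tau).\tag{19}$$

### B.3 Backward Pass

Take $p=2q$. Then $B'=ab\delta\,\mathrm{MS}\,(T_A+S_A^*)$ has operator norm $O(a\delta)$ for $[p]$. We traverse each group in decreasing order of $l$, starting from $z^{\rm in}$.

Write $\|D_iy\|_\circ$ for the $L^p$ norm of $\|D_iy\|_{[p]}$. In this subsection, put

$$\pi_j(y)^2=\sum_{i\text{ in group }j}\|D_iy\|_\circ^2,\qquad K=1+\max_l\|z^l\|_{[p]},\qquad \mu=\pi_j(z^{\rm in})+\omega K .$$

By (N1), $\|u^l\|_{[q]}\lesssim K$. Let

$$\zeta_l=a\sum_{k\ge l}\|(S^{k*}+\Delta^{k*})u^k\|_{[p]}.$$

The terms $T^ku^k$ have no $D_i$-derivatives. Minkowski's inequality therefore gives

$$\mathrm{TV}\big((D_Az^k)_{k\ge l}\big)+\Big(\sum_{k\ge l}\|D_kz^k\|_\circ^2\Big)^{1/2}\lesssim\mu+\zeta_{l+1}.\tag{20}$$

**A scalar response.** Let $\alpha_l=\mathbb E\,\psi''(h^l)z^l$. We claim that

$$|\alpha_l|\lesssim\|D_lz^l\|_\circ+\delta^2\|D_Az^l\|_\circ+K\big(\|s^l\|+\|D_lw^l\|_\circ+\delta^2\omega\big).\tag{21}$$

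To prove this, expand

$$\psi''(h^l)=\psi''(\hat h^l)+\delta_l\psi'''(\hat h^l)w^l+O\big(|s^l|+\delta^2(w^l)^2\big).$$

The remainder is covered by the last term of (21).

Let $\mathbb E_i$ integrate out the $S_i$-variables. The Gaussian Poincaré inequality bounds $\|y-\mathbb E_iy\|$ by the $L^2$ norm of $D_iy$. Replacing $\psi''(\hat h^l)$ and $\psi'''(\hat h^l)$ by their $\mathbb E_l$-averages therefore costs $O(\|D_lz^l\|_\circ+K\|D_lw^l\|_\circ)$.

By parity, $\mathbb E_l\psi'''(\hat h^l)$ has norm $O(\delta)$. Its term contributes $O(\delta^2\omega K)$.

Again by parity, $\mathbb E_l\psi''(\hat h^l)$ is within $O(\delta^2)$ of a constant in $L^2$. It depends only on $S_A$-variables, and $z^l$ is centered. Poincaré's inequality bounds its term by $O(\delta^2\|D_Az^l\|_\circ)$. This proves (21).

We have $(\sum_l\|D_lw^l\|_\circ^2)^{1/2}\le\mathrm{TV}(w)\lesssim\omega$ and $\delta^2\sqrt m\le1$. Hence (15), (20) and (21) give

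$$\Big(\sum_{k\ge l}\alpha_k^2\Big)^{1/2}\lesssim\mu+\zeta_{l+1}.$$

**The adjoint terms.** By Stein's lemma,

$$S_l^*u^l=\mathbb E[\phi'(h^l)D_lz^l]+\rho_l\alpha_lx^{l-1}+\mathbb E[\psi''(h^l)z^lD_lr^l],$$

$$S_A^*\big(\psi'(h^l)z^l\big)=\mathbb E[\psi'(h^l)D_Az^l]+\mathcal E^l,$$

where $\mathcal E^l=\delta_l\alpha_lx^{l-1}+\mathbb E[\psi''(h^l)z^lD_Ar^l]$. The preceding estimates and (15) yield

$$a\sum_{k\ge l}\|S_k^*u^k\|_{[p]}+a\delta\sum_{k\ge l}\|\mathcal E^k\|_{[p]}\lesssim\sqrt\tau(\mu+\zeta_{l+1}).\tag{22}$$

Combining (H), (20) and (22),

$$\zeta_l\lesssim\sqrt\tau(\mu+\zeta_l)+a\delta\sum_{k\ge l}(\mu+\zeta_{k+1}).$$

Thus $\zeta_l\lesssim\mu$ by (10).

**One group.** With $B'_l=(\delta_l/\delta)B'$, write $z^{l-1}=(1+B_l')z^l+n^l+d^l$, where now

$$n^l=a\rho_lT_lu^l+a\delta_lT_A\big(\psi'(h^l)z^l\big),$$

$$d^l=a\,\mathrm{MS}\big[\rho_lS_l^*u^l+\delta_lS_A^*(\psi'(h^l)z^l)+\Delta^{l*}u^l\big].$$

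By (15) and (18), the partial sums of $a\delta_l\psi'(h^l)$ are $O(\sqrt\tau)$ in $[p]$. Sum $a\delta_l\mathbb E[\psi'(h^l)D_Az^l]$ by parts using (20), and bound the other terms of $d$ by (22) and (H). This gives

$$\mathrm{PS}(d)\lesssim\sqrt\tau\mu\lesssim\sqrt\tau K .$$

By (N2), a partial sum of $n$ has norm at most a constant times

$$\sqrt\tau K+\Big\|a\sum_{k\ge l}\delta_k\psi'(h^k)z^k\Big\|_{[q]}.$$

Decompose $z^k$ by Lemma A.1, writing $P'_k$ for the backward products. Sum the part $P_k'z^{\rm in}$ by parts, using (N1) and $p=2q$, and bound the rest termwise. As in B.2, (10) then gives $\mathrm{PS}(n)\lesssim\sqrt\tau K$.

**All groups.** It follows that $K\lesssim1+\|z^{\rm in}\|_{[p]}$ and $z^{\rm out}=z^{\rm in}+\nu_j+e_j$, with

$$\|\nu_j\|_{[p]}\lesssim\sqrt\tau K,\qquad \|e_j\|_{[p]}\lesssim\sqrt\tau\mu .$$

Here $\nu_j$ is a centered function of the group's $T$-variables, so $\pi_i(\nu_j)=0$. By (N4) and Lemma A.2, $z^l$ and $u^l$ are bounded in every norm, and

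$$z^l=P_l'z^{\rm in}+O(\sqrt\tau).\tag{23}$$

This completes the induction on $t$ and proves the upper bounds in part 1.

### B.4 Each Group Has Vanishing Influence Outside Itself

We claim that, uniformly in $j$ and in $l$ not strictly inside group $j$,

$$\sum_{i\text{ in group }j}\big(\|S_i^*x^l\|_{[p]}^2+\|T_i^*x^l\|_{[p]}^2\big)\longrightarrow0\qquad(p=q).\tag{24}$$

Fix a group $j_0$ and a constant $\Lambda\ge1$. In the recursive definition of the norms, multiply the squared terms belonging to group $j_0$ by $\Lambda^2$. Do the same in $|\cdot|$ and $\pi_{j_0}$. The new norms dominate the old ones.

Properties (N1), (N4) and the correspondingly weighted (N3) keep their constants. Property (N2) changes only for indices in group $j_0$, where it acquires a factor $\Lambda$.

Repeat the induction of B.1–B.3 in these norms. The estimates for a group use (N2) only for its own indices. They use (H) and bounds on features and gradients only at its own layers and endpoints. Their constants are therefore independent of $\Lambda$ in every group other than $j_0$.

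In group $j_0$ the constants depend on $\Lambda$. However, the net change $\nu_{j_0}+e_{j_0}$ in each pass is $O_\Lambda(\sqrt\tau)=o(1)$. We apply Lemma A.2 separately before and after that group. At the next training step, (9) again gives (H), with constants that depend on $\Lambda$ only inside group $j_0$.

So for $L\ge L(\Lambda)$, the weighted norms outside the interior of group $j_0$ are bounded independently of $\Lambda$ and $j_0$. By (N3), the left side of (24) is at most $C/\Lambda^2$. Since $\Lambda$ is arbitrary, (24) follows.

In particular, the forward quantities $\mu_j$ tend to zero uniformly. By (15),

$$\max_l\|r^l\|\longrightarrow0.\tag{25}$$

### B.5 Faithfulness and Diversity

**The features do not vanish at group boundaries.** Repeat B.1 with $\bar x=0$, using the $L^2$ norm in place of both $|\cdot|$ and $[p]$. Call the resulting local quantities $\mu_j^\circ$.

Inequality (14) remains valid by Bessel's inequality, because $T_i^*$ annihilates $\phi(\hat h^l)$ and $\phi$ is Lipschitz. Hence (15) and the bound on $K$ remain valid.

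Only the two products in (16) need higher moments. We have $\|w^l\|_{L^4}^2\lesssim\omega_j^2$. By (13), for every $H\ge1$,

$$\|\Gamma^lw\|\lesssim\sqrt\tau\big(H\|w\|+e^{-cH^2}\|w\|_{L^4}\big).$$

Consequently,

$$\|e_j\|\lesssim\sqrt\tau\big(H\mu_j^\circ+e^{-cH^2}\omega_j+\omega_j^2\big).$$

Summed over all groups, the last two terms are $O(e^{-cH^2}+\sqrt\tau)$.

Suppose that a run starts at $x_*$ with $\|x_*\|\ge2^{-k}\|x^0\|$. Choose $H^2=C(k+1)$, so that these terms total at most $\|x_*\|/8$ for large $L$. The induction (11), with $\beta=0$, then closes on runs of duration $c/(k+1)$. Along such a run, the norm stays above $\|x_*\|/2$.

Since $\sum_k1/(k+1)$ diverges, a number of runs independent of $L$ covers the network. Thus $\|x^{\rm in}\|\ge c$ in every group.

**Inside a group.** Since $T_A^*S_A=0$, we have for $i\ge1$

$$B^iy=(ab\delta S_A)^iy+ab\delta\,B^{i-1}\mathrm{MS}\,T_A^*y.\tag{26}$$

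By Lemma A.1, (19) and (24),

$$x^l=(1+ab\delta S_A)^{k(l)}x^{\rm in}+o(1).\tag{27}$$

Also $S_A^*x^{\rm in}=o(1)$ by (24). Expanding (27) gives

$$\langle x^{\rm in},x^l\rangle=\|x^{\rm in}\|^2+o(1),\qquad \langle S_Ax^{\rm in},x^l\rangle=ab\delta\,k(l)\|x^{\rm in}\|^2+o(1).$$

The first identity bounds $\|x^l\|$ below. By (25), $\|h^l\|=\|x^{l-1}\|+o(1)$. This completes part 1.

If $l'$ is not strictly inside the group, (24) gives $\langle S_Ax^{\rm in},x^{l'}\rangle=o(1)$. Since $a\delta m\asymp1$,

$$\|x^l-x^{l'}\|\ge c\,\frac{k(l)}m-o(1).\tag{28}$$

Applying (28) to the midpoints proves part 2.

For part 3, take $l=\lfloor\lambda'L\rfloor$ and $l'=\lfloor\lambda L\rfloor$. For large $L$, layer $l$ lies in a full group that does not contain $l'$. Under a uniform offset, $k(l)/m$ converges in law to the uniform distribution on $[0,1]$. The claim follows from (28).

### B.6 Nontriviality and Feature Learning

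Take one SGD step on a unit input, with loss derivative $-1$ and a small constant learning rate $\eta$. In this subsection $\bar x,\bar h,z,u$ belong to step $0$, and $x,h$ belong to step $1$ on the same input.

By backward induction, $S^{l*}u^l=0$ and $z^l=V+a\sum_{k>l}T^ku^k$. Indeed, a ket of this form is centered and independent of $U$ and all $S$-variables. In particular, $\|z^l\|\ge1$, $\|u^l\|^2\ge b^2$ and $\langle z^l,\bar x^l\rangle=0$.

The update is $\Delta^ly=\frac\eta{aL}u^l\langle\bar x^{l-1},y\rangle$, so (H) holds with $\varepsilon=\eta$. Apply B.1 to $x-\bar x$. By (17),

$$\max_l\|x^l-\bar x^l\|\lesssim\eta,\qquad \sum_j\mu_j^2\lesssim\eta^2 .$$

Let $J$ be the group containing $\lfloor\lambda L\rfloor$. Cauchy–Schwarz gives $\sum_{j\le J}|e_j|\lesssim\eta\sqrt\lambda+o(1)$. Since $x^0=\bar x^0$, inequality (12) gives

$$\sum_{j\le J}\mu_j^2\lesssim\eta^2\lambda+o(1).\tag{29}$$

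Put $I_l=\langle z^l,x^l\rangle$, so that $I_0=0$. Using $\langle z^l,\phi(\hat h^l)\rangle=0$, we obtain the exact identity

$$I_l-I_{l-1}=\frac\eta L\|u^l\|^2\langle\bar x^{l-1},x^{l-1}\rangle+a\big\langle z^l,\ \psi(h^l)-\psi(\hat h^l)-\psi'(\bar h^l)r^l\big\rangle.\tag{30}$$

For small $\eta$, the first term is at least $\eta b^2/(2L)$.

In the second term, the right factor is $g_l(s^l+\delta_lw^l)+O((r^l)^2)$, where $g_l=\psi'(\hat h^l)-\psi'(\bar h^l)$. The ket $g_l$ is a centered function of the range of $S^l$, and $\|g_l\|\lesssim\eta$. Over any initial part of group $j$, there are three contributions.

- By (15), the terms $(r^l)^2$ contribute $O(\sqrt\tau\mu_j^2)$.
- By (15), the terms $g_ls^l$ contribute $O(\eta\sqrt\tau\mu_j)$.
- For the terms $\delta_lg_lw^l$, replace $z^l$ by $P_l'z^{\rm in}$. By (23), this costs $O(\eta\sqrt\tau\mu_j)$. The sequence $(P_l'z^{\rm in})w^l$ has total variation $O(\mu_j)$ in $L^2$. Summation by parts and (3) again give $O(\eta\sqrt\tau\mu_j)$.

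By (29), these errors total $O(\eta^2\lambda)+o(1)$. For a small $\eta$ independent of $\lambda$, we conclude that

$$I_{\lfloor\lambda L\rfloor}\ge c\eta\lambda-o(1).$$

At $\lambda=1$, the left side is $f_1-f_0$. In general $I_l=\langle z^l,x^l-\bar x^l\rangle$ with $z^l$ bounded, so $\|x^l-\bar x^l\|\gtrsim I_l$. A single layer changes the features by $O(a)$. Together with (25), this gives $\|h^l-\bar h^l\|=\|x^l-\bar x^l\|+o(1)$, which proves feature learning.

### B.7 The Linear Case

Under (O) with $\phi$ the identity, take $p=q$ and $B=a\,\mathrm{MS}\,(S_A+T_A^*)$. Define $y,\beta,K,\pi_j$ as in B.1, using either $L^2$ throughout or $[p]$ throughout.

In a full group, (H) gives $y^l=(1+B_l)y^{l-1}+O(K/L)$. Hence $K\lesssim\beta+\|y^{\rm in}\|$ in the chosen norm, and

$$y^l=P_ly^{\rm in}+O(\tau K),\qquad y^{\rm out}=(1-B^2)^my^{\rm in}+O(\tau K).$$

Expand the power using (26) and $ma^2=\sqrt\tau$. This gives $y^{\rm out}=y^{\rm in}+\nu_j+e_j$, where $\nu_j$ is an $S_A$-variable and

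$$\|\nu_j\|\lesssim\sqrt\tau K,\qquad \|e_j\|\lesssim\sqrt\tau\,\pi_j(y^{\rm in})+\tau K .$$

Treat each plain layer as a separate step of duration $\tau_j=a^2\ge1/L$. It satisfies the same bounds with $\nu_j=aS_ly^{l-1}$, and these durations total at most $4\sqrt\tau$.

Lemma A.2, with $\omega_j=\sqrt{\tau_j}$, now gives (17). The backward pass is identical with $S$ and $T$ exchanged, so (H) propagates.

The weighted argument of B.4 gives (24), and (27) follows from (26). Now (24) and (27) imply (25), since $1/(aL)\to0$.

With $\beta=0$ and the $L^2$ norm, (11) shows that each of a bounded number of runs loses at most half of the norm. This supplies the lower bound at group boundaries. The rest of B.5 is unchanged.

Finally, the second term of (30) vanishes because $\psi=0$, and the conclusion of B.6 follows. ∎
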